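# Linear Kernels for (A, η)-Accretive Mappings and a Lumer–Phillips Theorem for Sectorial Operators in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove that a linear operator $M$ in a Hilbert space satisfies $\|(I+\rho M)^{-1}\|\le K$ for all $\rho>0$ if and only if $BM$ is $m$-accretive for some bounded operator $B$ with $\|I-B\|\le(1-K^{-2})^{1/2}$. Thus every sectorial operator in a Hilbert space is $(I,\eta)$-accretive for a linear kernel $\eta$. If the space is complex and $-M$ generates a bounded analytic semigroup, then $BM$ is self-adjoint and nonnegative for some $B$ with $\|I-B\|<1$. For a nonlinear mapping, the first factorization is equivalent to the solvability and $K$-Lipschitz stability of all finite systems of resolvent inclusions coupled by positive definite matrices. As applications, we obtain Phillips and Friedrichs extension theorems for linear operators satisfying only an a priori estimate on a ray or on a sector of half-angle at most $\pi/2$, and a stable Galerkin method for a class of relaxed cocoercive variational inclusions.

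**Keywords**—$(A,\eta)$-accretive mapping, Resolvent operator, Sectorial operator, Analytic semigroup, System of variational inclusions, Approximation-solvability.

## 1. INTRODUCTION

In order to carry the resolvent operator technique beyond monotone operators, Lee, Ansari and Yao [1], Huang and Fang [2], Fang and Huang [3] and Verma [4] studied $\eta$-subdifferentials, maximal $\eta$-monotone operators, $H$-monotone operators and $A$-monotone operators, respectively. Lan, Cho and Verma [5] united these classes in that of $(A,\eta)$-accretive mappings. In their definition, the increments of a mapping are tested against a kernel $\eta(x,y)$ instead of $x-y$, and their basic result [5, Theorem 3.3] says that the resolvents are then Lipschitz continuous. The simplest examples arise from a linear kernel $\eta(x,y)=B^*(x-y)$, for which $\eta$-accretivity of $M$ means that $BM$ is monotone. This raises a converse question: which mappings with Lipschitz resolvents are of this form?

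For Lipschitz constant one, the answer in Hilbert spaces is given by the theorems of Minty [6] and of Lumer and Phillips [7,8], with $B=I$. For larger constants, even the linear case comprises all sectorial operators. The usual approach is to seek an equivalent inner product, that is, a positive self-adjoint $B$. Le Merdy [9] proved that, for an injective $M$ such that $-M$ generates a bounded analytic semigroup, such a $B$ exists exactly when $M$ has bounded imaginary powers. This condition can fail, as McIntosh and Yagi [10] showed; see [11] for quantitative results. The form methods of [12,13] likewise produce operators that are accretive up to a shift. For nonsymmetric $B$, it is well known that a bounded coercive operator times a self-adjoint operator is bisectorial, and is sectorial if the second factor is nonnegative [14,15]. Products of accretive matrices were studied by Ballantine and Johnson [16]. We know of no converse that covers all sectorial operators, or all matrices with bounds independent of the dimension.

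In this paper we prove such a converse in Hilbert spaces, with the exact constant. Every sectorial operator becomes $m$-accretive after multiplication by a bounded coercive operator (Theorem 3.2). In a complex space, every bisectorial operator becomes self-adjoint in the same way, and the negative generator of every bounded analytic semigroup is an $\eta$-subdifferential (Theorem 3.3). For nonlinear mappings, we characterize the existence of a linear kernel by the stability of systems of inclusions (Theorem 3.1). Two examples show that the linear result extends neither to nonlinear mappings nor to uniformly smooth Banach spaces. Section 4 applies the results to extension problems and to the approximation-solvability of variational inclusions.

The proofs combine convex separation with a variational formula for the trace norm due to Alberti [17]. The device of diagonalizing the optimal change of basis in such a formula appears in Fuchs and Caves [18] and in Pisier and Shlyakhtenko [19, Proposition 1.7]. Theorem 3.1 is analogous to Paulsen's similarity theorem [20]. The passage from an angle bound to an approximation in norm is familiar from the Helson–Szegő theorem [21] and Arveson's distance formula [22].

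## 2. PRELIMINARIES

Let $\mathcal H\ne\{0\}$ be a Hilbert space over $\mathbb K=\mathbb R$ or $\mathbb C$, with inner product linear in the first variable. We identify a multivalued mapping $M$ with its graph, which is assumed nonempty, and write $D(M)$ for its domain. We call $M$ *linear* if its graph is a $\mathbb K$-linear subspace. From now on, an *operator* is a single-valued linear mapping. For $K\ge1$, we put

$$\kappa=\sqrt{1-K^{-2}},\qquad \mathfrak B_K=\{B\in\mathcal L(\mathcal H):\|I-B\|\le\kappa\}.$$

Each $B\in\mathfrak B_K$ is invertible and satisfies $\operatorname{Re}\langle Bx,x\rangle\ge(1-\kappa)\|x\|^2$. We also write $\Sigma_\psi=\{re^{it}:r\ge0,\ |t|\le\psi\}$.

**DEFINITION 2.1.** (See [5].) *Let $A:\mathcal H\to\mathcal H$ and $\eta:\mathcal H\times\mathcal H\to\mathcal H$, and let $\tau,r>0$ and $m\ge0$. We say that*

(i) *$\eta$ is $\tau$-Lipschitz continuous if $\|\eta(x,y)\|\le\tau\|x-y\|$ for all $x,y$;*

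(ii) *$A$ is $r$-strongly $\eta$-accretive if $\operatorname{Re}\langle Ax-Ay,\eta(x,y)\rangle\ge r\|x-y\|^2$ for all $x,y$;*

(iii) *$M$ is $(A,\eta)$-accretive with constant $m$ if $A+\rho M$ is onto for every $\rho>0$ and*

$$\operatorname{Re}\langle u-v,\eta(x,y)\rangle\ge-m\|x-y\|^2,\qquad\forall (x,u),(y,v)\in M.$$

If the last inequality holds with $m=0$, then $M$ is called $\eta$-accretive. For $\eta(x,y)=x-y$, this is monotonicity. A maximal monotone operator is also called $m$-accretive.

**DEFINITION 2.2.** *A kernel $\eta$ is linear if $\eta(x,y)=E(x-y)$ for a bounded operator $E$. An operator $M$ is sectorial if the resolvents $(I+\rho M)^{-1}$, $\rho>0$, belong to $\mathcal L(\mathcal H)$ and are uniformly bounded. For $\mathbb K=\mathbb C$, it is bisectorial if both $iM$ and $-iM$ are sectorial.*

We need the following published results.

**LEMMA 2.1.**

(i) (See [6,23].) *Every monotone mapping has a maximal monotone extension. A monotone mapping $N$ is maximal if and only if $I+N$ is onto. In that case $G+N$ is onto for every Lipschitz continuous, strongly monotone $G:\mathcal H\to\mathcal H$. A continuous monotone mapping defined on the whole space is maximal.*

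(ii) (See [24, Section VI.2.3].) *A densely defined operator in a complex Hilbert space with numerical range in $\Sigma_\theta$, $0\le\theta<\pi/2$, has an $m$-accretive extension whose numerical range and spectrum lie in $\Sigma_\theta$.*

(iii) (See [25] and [26, Chapter 7].) *Let $\phi(z)=z(1+z)^{-2}$. There are constants $c_1,c_2>0$ such that, for every injective $m$-accretive operator $T$ in a complex Hilbert space and every vector $y$,*

$$c_1\|y\|\le\Big(\int_0^\infty\|\phi(tT)^jy\|^2\,\frac{dt}t\Big)^{1/2}\le c_2\|y\|,\qquad j=1,2.$$

The constants in (iii) can be taken independent of $T$ because the class of such operators is closed under orthogonal sums.

**LEMMA 2.2.** *For vectors $x,u$ in a Hilbert space, $\|x\|\le K\|x+\rho u\|$ holds for all $\rho>0$ if and only if*

$$\operatorname{Re}\langle u,x\rangle\ge-\kappa\|u\|\,\|x\|.$$

*In particular, it holds if $\operatorname{Re}\langle Bu,x\rangle\ge0$ for some $B\in\mathfrak B_K$.*

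PROOF. The first condition says that $\kappa^2\|x\|^2+2\rho\operatorname{Re}\langle u,x\rangle+\rho^2\|u\|^2\ge0$ for all $\rho>0$. Divide by $\rho$ and take the infimum. The last assertion follows from $|\langle(I-B)u,x\rangle|\le\kappa\|u\|\|x\|$. ∎

We identify $(x_1,\dots,x_n)\in\mathcal H^n$ with the operator $X:\mathbb K^n\to\mathcal H$ having these columns. The inner product of $\mathcal H^n$ is then the Hilbert–Schmidt product $\langle Y,X\rangle_2=\operatorname{tr}(X^*Y)$. The trace norm is denoted by $\|\cdot\|_1$. We include a proof of the half of Alberti's formula [17] that we use.

**LEMMA 2.3.** *For $X,Y:\mathbb K^n\to\mathcal H$,*

$$\inf_C\|XC\|_2\,\|YC^{-1}\|_2\le\|YX^*\|_1,$$

*where $C$ ranges over the (self-adjoint) positive definite $n\times n$ matrices.*

PROOF. For $\delta>0$, put

$$P=X^*X+\delta I,\quad Q=Y^*Y+\delta I,\quad G=(P^{1/2}QP^{1/2})^{1/2},\quad C=(P^{-1/2}GP^{-1/2})^{1/2}.$$

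Then $\|XC\|_2^2\le\operatorname{tr}(PC^2)=\operatorname{tr}G$ and $\|YC^{-1}\|_2^2\le\operatorname{tr}(QC^{-2})=\operatorname{tr}G$. As $\delta\to0$, $\operatorname{tr}G$ tends to $\|\,Y|X|\,\|_1$. This equals $\|YX^*\|_1$ by the polar decomposition of $X$. ∎

## 3. LINEAR KERNELS AND RESOLVENT OPERATORS

In this section we first characterize the mappings, linear or not, that are accretive for a linear kernel. We then show that for linear mappings the criterion reduces to the ordinary resolvent estimate.

**LEMMA 3.1.** *Let $\mathcal D\subset\mathcal H\times\mathcal H$ contain $(x,\rho y)$ whenever $(x,y)\in\mathcal D$ and $\rho>0$. The following are equivalent.*

(i) *For all $n$, all $(x_1,y_1),\dots,(x_n,y_n)\in\mathcal D$ and all positive definite $C$,*

$$\|XC\|_2\le K\|XC+YC^{-1}\|_2.\tag{3.1}$$

(ii) *There is $B\in\mathfrak B_K$ such that $\operatorname{Re}\langle By,x\rangle\ge0$ for all $(x,y)\in\mathcal D$.*

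PROOF. For every bounded operator $B$, we have

$$\langle BYC^{-1},XC\rangle_2=\operatorname{tr}(BYX^*)=\sum_{i=1}^n\langle By_i,x_i\rangle.\tag{3.2}$$

Hence (ii) implies (i), by Lemma 2.2 in $\mathcal H^n$.

Assume (i). Since $Y$ may be replaced by $\rho Y$, Lemma 2.2 and (3.2) give

$$\operatorname{Re}\operatorname{tr}(YX^*)\ge-\kappa\|XC\|_2\|YC^{-1}\|_2.$$

The left side does not depend on $C$. By Lemma 2.3 and the duality between the trace norm and the operator norm,

$$\max_{B\in\mathfrak B_K}\sum_{i=1}^n\operatorname{Re}\langle By_i,x_i\rangle=\operatorname{Re}\operatorname{tr}(YX^*)+\kappa\|YX^*\|_1\ge0.\tag{3.3}$$

Fix finitely many pairs $(x_i,y_i)\in\mathcal D$. The set $\mathfrak B_K$ is convex and compact in the weak operator topology, so

$$\Omega=\{(\operatorname{Re}\langle By_i,x_i\rangle)_{i=1}^n:B\in\mathfrak B_K\}$$

is a compact convex subset of $\mathbb R^n$. If it missed $[0,\infty)^n$, strict separation would give $\rho_i\ge0$ with $\max_{\omega\in\Omega}\sum_i\rho_i\omega_i<0$. This contradicts (3.3) for the pairs $(x_i,\rho_iy_i)$ with $\rho_i>0$.

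Thus any finitely many of the conditions in (ii) can be met together. Each condition defines a closed subset of $\mathfrak B_K$, and compactness gives (ii). ∎

Let $W=(w_{ij})$ be a positive definite $n\times n$ matrix over $\mathbb K$, let $\rho_1,\dots,\rho_n>0$, and let $z\in\mathcal H^n$. Consider the system of resolvent inclusions

$$0\in\sum_{j=1}^nw_{ji}(x_j-z_j)+\rho_iM(x_i),\qquad i=1,\dots,n.\tag{3.4}$$

Its energy norm is $\|x\|_W=\|XW^{1/2}\|_2$. For $n=1$ and $W=1$, the system says that $x\in(I+\rho_1M)^{-1}(z)$.

**DEFINITION 3.1.** *A mapping $M$ is completely $K$-stable if, for all $n$, $W$ and $\rho_i$, any solutions $x,x'$ of (3.4) with data $z,z'$ satisfy $\|x-x'\|_W\le K\|z-z'\|_W$.*

**THEOREM 3.1.** *Let $M$ be a multivalued mapping in $\mathcal H$, not necessarily linear. Then $M$ is completely $K$-stable if and only if $BM$ is monotone for some $B\in\mathfrak B_K$. For any such $B$, the following are equivalent:*

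(1) *$I+\rho M$ is onto for some $\rho>0$;*

(2) *$BM$ is maximal monotone;*

(3) *every system (3.4) has a solution for every $z$.*

*When they hold, $M$ is $(I,\eta)$-accretive with constant $m=0$ for the linear kernel $\eta(x,y)=B^*(x-y)$, and $I$ is $(1-\kappa)$-strongly $\eta$-accretive.*

PROOF. Let

$$\mathcal D=\{(x-x',\rho(u-u')):(x,u),(x',u')\in M,\ \rho>0\}.$$

Suppose that $x,x'$ solve (3.4) with selections $u_i\in M(x_i)$ and $u_i'\in M(x_i')$. Let $X$ and $Y$ have columns $x_i-x_i'$ and $\rho_i(u_i-u_i')$. Subtracting the two systems gives $z-z'=X+YW^{-1}$. With $C=W^{1/2}$, the inequality of Definition 3.1 is therefore (3.1). Moreover, every choice of points $(x_i,u_i),(x_i',u_i')\in M$ occurs for suitable data. The first assertion now follows from Lemma 3.1.

Assume (1), and let $(x,w)$ be monotonically related to $BM$. Choose $(y,v)\in M$ with $y+\rho v=x+\rho B^{-1}w$. Then

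$$0\le\rho\operatorname{Re}\langle w-Bv,x-y\rangle=-\operatorname{Re}\langle B(x-y),x-y\rangle\le-(1-\kappa)\|x-y\|^2.$$

Hence $x=y$ and $w=Bv$, which proves (2).

Assume (2), and multiply each line of (3.4) by $B$. The mapping $x\mapsto\prod_i\rho_iBM(x_i)$ is maximal monotone in $\mathcal H^n$. The bounded operator $X\mapsto BXW$ is strongly monotone, since

$$\operatorname{Re}\langle BXW,X\rangle_2\ge(1-\kappa)\|XW^{1/2}\|_2^2.$$

Lemma 2.1(i) gives (3). Finally, (3) with $n=1$ gives (1) for every $\rho>0$. The last assertion follows from $\langle u,B^*x\rangle=\langle Bu,x\rangle$. ∎

We now come to the main result. For linear mappings, stability of one inclusion implies stability of all systems, with the same constant.

**THEOREM 3.2.** *A linear mapping $M$ in $\mathcal H$ satisfies*

$$\|x\|\le K\|x+\rho u\|,\qquad\forall(x,u)\in M,\ \rho>0,\tag{3.5}$$

*if and only if $BM$ is monotone for some $B\in\mathfrak B_K$. Consequently, an operator $M$ is sectorial with $\sup_{\rho>0}\|(I+\rho M)^{-1}\|\le K$ if and only if*

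$$M=B^{-1}N,\qquad N\ \text{is }m\text{-accretive},\qquad\|I-B\|\le\sqrt{1-K^{-2}}.$$

PROOF. Sufficiency in the first assertion follows from Lemma 2.2. We prove necessity in a form that will be used again.

Let $\Gamma\subset\mathbb K\setminus\{0\}$ be invariant under positive dilations, and put

$$\mathcal D_\Gamma=\{(x,zu):(x,u)\in M,\ z\in\Gamma\}.$$

Take pairs $(x_i,z_iu_i)\in\mathcal D_\Gamma$ and a positive definite $C$. Let $X_0,U_0$ have columns $x_i,u_i$, and set

$$X=X_0C,\qquad U=U_0C,\qquad Z=C^{-1}\operatorname{diag}(z_1,\dots,z_n)\,C^{-1}.\tag{3.6}$$

Inequality (3.1) for these pairs becomes

$$\|X\|_2\le K\|X+UZ\|_2.\tag{3.7}$$

Since $M$ is linear, $(Xv,Uv)\in M$ for every $v\in\mathbb K^n$.

Now let $\Gamma=(0,\infty)$. Then $Z$ is positive definite. Choose an orthonormal basis with $Zv_k=\lambda_kv_k$ and $\lambda_k>0$. By (3.5),

$$\|X\|_2^2=\sum_k\|Xv_k\|^2\le K^2\sum_k\|Xv_k+\lambda_kUv_k\|^2=K^2\|X+UZ\|_2^2.\tag{3.8}$$

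Lemma 3.1 supplies $B$. The second assertion follows from the first and Theorem 3.1. ∎

**REMARK 3.1.** For $K=1$ we have $B=I$, and Theorem 3.2 is the resolvent form of the Lumer–Phillips theorem in Hilbert spaces. Since the theorem is an equivalence, its constant is exact for each operator: if $K$ is the best resolvent bound of $M$, then the least possible value of $\|I-B\|$ is $\kappa$. In general $B$ cannot be self-adjoint, for then $B^{1/2}MB^{-1/2}$ would be $m$-accretive, which is impossible for the examples of [10].

**COROLLARY 3.1.** *Let $A\in\mathcal L(\mathcal H)$ be $r$-strongly $\eta$-accretive, and let $M$ be linear and $(A,\eta)$-accretive with constant $m$, where $\eta$ is an arbitrary $\tau$-Lipschitz continuous kernel. Then there is a linear kernel $\eta_0$ for which $A$ is strongly $\eta_0$-accretive and $M+(m/r)A$ is $\eta_0$-accretive. In particular, $M$ is $(A,\eta_0)$-accretive.*

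PROOF. Put $\omega=m/r$. For $(x,u)\in M$, we have $\operatorname{Re}\langle u+\omega Ax,\eta(x,0)\rangle\ge0$. Testing against $\eta(x,0)$ therefore gives

$$r\|x\|\le\tau\|Ax+\rho(u+\omega Ax)\|,\qquad\rho>0.$$

Likewise $r\|x\|\le\tau\|Ax\|$ on $\mathcal H$. Thus the linear mapping $\{(Ax,u+\omega Ax):(x,u)\in M\}$ satisfies (3.5) with $K=\tau\|A\|/r\ge1$.

Take $B$ from Theorem 3.2 and set $\eta_0(x,y)=B^*A(x-y)$. Then $M+\omega A$ is $\eta_0$-accretive, and $\operatorname{Re}\langle Ax,B^*Ax\rangle\ge(1-\kappa)(r/\tau)^2\|x\|^2$. The inequality of Definition 2.1(iii) holds with constant $2\omega\|A\|^2$, and the range condition does not involve the kernel. ∎

The next two examples show that Theorem 3.2 needs both linearity and the Hilbert space setting.

**EXAMPLE 3.1.** In the Euclidean plane, let $M(s,t)=(s,\varepsilon|s|)$ with $0<\varepsilon<1$. Its resolvents

$$(I+\rho M)^{-1}(s,t)=\Big(\frac{s}{1+\rho},\ t-\frac{\varepsilon\rho|s|}{1+\rho}\Big)$$

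are $(1+\varepsilon)$-Lipschitz continuous. For $x=(s,t)$ and $y=(s',t')$, let $c=(|s|-|s'|)/(s-s')$, with $c=0$ if $s=s'$, and put

$$\eta(x,y)=(s-s'-\varepsilon c(t-t'),\ t-t').$$

Then $\|\eta(x,y)-(x-y)\|\le\varepsilon\|x-y\|$ and $\langle Mx-My,\eta(x,y)\rangle=(s-s')^2$. So $M$ is $(I,\eta)$-accretive with $m=0$.

However, $M$ is not accretive for any kernel $g(x)-g(y)$ with $g$ continuous and injective. Indeed, apply the inequality to $(s,t)$ and $(0,t')$, divide by $|s|$, and let $s\to0$ from either side. This gives $\langle(\pm1,\varepsilon),g(0,t)-g(0,t')\rangle\ge0$. Exchanging $t$ and $t'$ yields $g(0,t)=g(0,t')$.

**EXAMPLE 3.2.** Consider the real plane with the $\ell_p$ norm, $1<p<\infty$, $p\ne2$, and define accretivity through the duality mapping as in [5]. Let $M_\varepsilon(s,t)=-(s,t)+\varepsilon(-t,s)$, where $\varepsilon>0$. Its eigenvalues are $-1\pm i\varepsilon$, so its resolvents are uniformly bounded.

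Suppose that $I$ is strongly $\eta$-accretive and $M_\varepsilon$ is $\eta$-accretive for $\eta(x,y)=E(x-y)$. Then $E$ is invertible, and both $C_\varepsilon=E^{-1}/\|E^{-1}\|$ and $M_\varepsilon C_\varepsilon$ are accretive. If this happened along a sequence $\varepsilon\to0$, a limit point $C\ne0$ would have both $C$ and $-C$ accretive. Then $e^{tC}$ would be a nontrivial one-parameter group of isometries, whereas this space has only finitely many linear isometries. So no such linear kernel exists for small $\varepsilon$.

Resolvent bounds in further directions restrict the numerical range of $BM$.

**THEOREM 3.3.** *Let $M$ be an operator in a complex Hilbert space. The following are equivalent:*

(1) *$(I+itM)^{-1}\in\mathcal L(\mathcal H)$ and $\|(I+itM)^{-1}\|\le K$ for all real $t\ne0$;*

(2) *$S=BM$ is self-adjoint for some $B\in\mathfrak B_K$.*

*When they hold, $S\ge0$ if and only if $-M$ generates a bounded analytic semigroup. In that case, $\|(I+zM)^{-1}\|\le K$ for all $z\ne0$ with $\operatorname{Re}z\ge0$.*

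PROOF. Assume (1), and take $\Gamma=i\mathbb R\setminus\{0\}$ in the proof of Theorem 3.2. The matrix $Z$ in (3.6) is invertible and skew-adjoint, so it has an orthonormal eigenbasis with eigenvalues in $\Gamma$. Hence (3.8) holds. Lemma 3.1 gives $B\in\mathfrak B_K$ for which both $iBM$ and $-iBM$ are monotone. They are maximal by Theorem 3.1. Thus $S=BM$ is symmetric and $I\pm iS$ are onto, so $S$ is self-adjoint. Conversely, (2) implies (1) by Theorem 3.2 applied to $\pm iM$.

If $S\ge0$, then $zS$ is $m$-accretive for $z\ne0$ with $\operatorname{Re}z\ge0$. Theorem 3.2 gives $\|(I+zM)^{-1}\|\le K$, which is the standard criterion for generation of a bounded analytic semigroup.

Conversely, suppose that $-M$ generates such a semigroup. Let $x\in D(M)$ and $y(t)=e^{-tM}x$. The function $\langle Sy(t),y(t)\rangle$ is continuous for $t\ge0$, and for $t>0$,

$$\frac d{dt}\langle Sy,y\rangle=-2\operatorname{Re}\langle BMy,My\rangle\le0.$$

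It tends to zero at infinity, because $y$ is bounded and $\|My(t)\|=O(1/t)$. Therefore $\langle Sx,x\rangle\ge0$. ∎

**REMARK 3.2.** Theorem 3.3 shows that the products of a bounded coercive operator and a self-adjoint operator, as in [14,15], exhaust the bisectorial operators. The step from (1) to (2) is close in spirit to the decomposition of bilinear forms in [19].

If $-M$ generates a bounded analytic semigroup, then (1) holds for some $K$. Let $\varphi(x)=\frac12\|S^{1/2}x\|^2$, with $\varphi=+\infty$ off $D(S^{1/2})$, and let $\eta(y,x)=B^*(y-x)$. For $x\in D(S^{1/2})$,

$$(x,u)\in M\iff\varphi(y)-\varphi(x)\ge\operatorname{Re}\langle u,\eta(y,x)\rangle,\quad\forall y\in\mathcal H.$$

So $M$ is an $\eta$-subdifferential in the sense of [1]. Every bounded analytic semigroup on a complex Hilbert space is thus the flow $By'+\partial\varphi(y)\ni0$ of a convex quadratic energy.

For a general sector, the matrix $Z$ in (3.6) need not be normal. We also wish to assume no range condition, so there may be no resolvent to which a functional calculus could be applied. The following lemma handles both difficulties.

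**LEMMA 3.2.** *For $K\ge1$ and $0<\psi\le\pi/2$, there is $K'=K'(K,\psi)\ge1$ with the following property. Let $\mathcal H$ be any complex Hilbert space, and let $X,U:\mathbb C^n\to\mathcal H$ satisfy*

$$\|Xv\|\le K\|Xv+zUv\|,\qquad\forall v\in\mathbb C^n,\ z\in\Sigma_\psi.\tag{3.9}$$

*Then $\|X\|_2\le K'\|X+UZ\|_2$ for every invertible matrix $Z$ with numerical range in $\Sigma_\psi$.*

PROOF. By (3.9), $|z|\|Uv\|\le(K+1)\|Xv+zUv\|$ on $\Sigma_\psi$. Put $\beta=1/(2K+2)$. Rotating $z$ through an angle of at most $\beta$ changes $Xv+zUv$ by at most half of its norm. Hence (3.9) holds on $\Sigma_{\psi+\beta}$ with constant $2K$.

Let $\phi$ be as in Lemma 2.1(iii). We claim that for each $\varepsilon>0$ there is $c=c(\varepsilon,K,\psi)$ such that all triples $(X,U,Z)$ as in the statement satisfy

$$\|X\phi(Z)\|_2\le\varepsilon\|X\|_2+c\|X+UZ\|_2.\tag{3.10}$$

Otherwise there are triples $(X_k,U_k,Z_k)$ such that, with $E_k=X_k+U_kZ_k$,

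$$\|X_k\|_2=1,\qquad\|X_k\phi(Z_k)\|_2>\varepsilon+k\|E_k\|_2.$$

Since $Z_k$ is accretive, $R_k=(I+Z_k)^{-1}$ and $I-R_k$ are contractions. Their product is $\phi(Z_k)$, so $\|E_k\|_2\to0$.

Pass to a subsequence along which

$$\langle p,q\rangle=\lim_k\langle X_kp(R_k),X_kq(R_k)\rangle_2$$

exists for all polynomials $p,q$. Dividing by the null space and completing gives a Hilbert space $\mathcal G$. Multiplication by the variable induces a contraction $R$ on $\mathcal G$, and

$$\|R(I-R)1\|\ge\varepsilon.\tag{3.11}$$

Put $L(z)=I-R-zR$ and $c_0=\max\{2K,\,1+1/\sin\beta\}$. We show that

$$\|(I-R)y\|\le c_0\|L(z)y\|,\qquad\forall y\in\mathcal G,\ z\in\mathbb C\setminus\{0\}.\tag{3.12}$$

It suffices to take for $y$ a polynomial $p$. If $z\in\Sigma_{\psi+\beta}$, apply the enlarged form of (3.9) to the columns of $(I-R_k)p(R_k)=Z_kR_kp(R_k)$. Since $U_kZ_k=E_k-X_k$, this gives

$$\|X_k(I-R_k)p(R_k)\|_2\le2K\|X_k(I-R_k-zR_k)p(R_k)+zE_kR_kp(R_k)\|_2,$$

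and (3.12) follows in the limit. If $z\notin\Sigma_{\psi+\beta}$, its distance from the numerical range of $Z_k$ is at least $|z|\sin\beta$. Thus $\|Z_k(Z_k-z)^{-1}\|\le1+1/\sin\beta$, and (3.12) follows from

$$I-R_k=(I-R_k-zR_k)\,Z_k(Z_k-z)^{-1}.$$

By (3.12), also $|z|\|Ry\|\le(c_0+1)\|L(z)y\|$. So $L(z)$ is bounded below, locally uniformly on $\mathbb C\setminus\{0\}$. The set where it is invertible is therefore open and closed in this connected domain. Since $L(-1)=I$, it is invertible throughout.

By (3.12), the holomorphic function $(I-R)L(z)^{-1}$ is bounded on $\mathbb C\setminus\{0\}$. Its singularity at zero is removable, and Liouville's theorem shows that it is constant. But its derivative at $-1$ is $(I-R)R$, which is nonzero by (3.11). This proves (3.10).

For $t>0$, the triple $(X\phi(tZ),\,t^{-1}U\phi(tZ),\,tZ)$ also satisfies the hypotheses. Writing $E=X+UZ$, we obtain from (3.10)

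$$\|X\phi(tZ)^2\|_2\le\varepsilon\|X\phi(tZ)\|_2+c\|E\phi(tZ)\|_2.$$

Right multiplication by $Z$ is an invertible accretive operator on $\mathcal H^n$. Taking norms in $L^2(dt/t)$ and using Lemma 2.1(iii) gives

$$c_1\|X\|_2\le\varepsilon c_2\|X\|_2+cc_2\|E\|_2.$$

The choice $\varepsilon=c_1/(2c_2)$ proves the lemma. ∎

**THEOREM 3.4.** *Let $0<\psi\le\pi/2$, and let $M$ be a linear mapping in a complex Hilbert space such that*

$$\|x\|\le K\|x+zu\|,\qquad\forall(x,u)\in M,\ z\in\Sigma_\psi.\tag{3.13}$$

*Then there is $B\in\mathfrak B_{K'}$, with $K'$ as in Lemma 3.2, such that $\langle Bu,x\rangle\in\Sigma_{\pi/2-\psi}$ for all $(x,u)\in M$. Conversely, any such $B$ implies (3.13) with constant $K'$.*

PROOF. Take $\Gamma=\Sigma_\psi\setminus\{0\}$ in the proof of Theorem 3.2. The matrix $Z$ in (3.6) is invertible, and its numerical range lies in $\Sigma_\psi$ because this sector is a convex cone. Lemma 3.2 gives (3.7) with $K'$ in place of $K$. By Lemma 3.1, there is $B\in\mathfrak B_{K'}$ such that $\operatorname{Re}(z\langle Bu,x\rangle)\ge0$ for all $z\in\Sigma_\psi$ and $(x,u)\in M$. This is the stated condition. The converse follows from Lemma 2.2. ∎

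## 4. NONLINEAR VARIATIONAL INCLUSIONS

Let $F:\mathcal H\to\mathcal H$, $a\in\mathcal H$ and $\lambda>0$. In this section we consider the problem of finding $x\in\mathcal H$ such that

$$a\in F(x)+\lambda M(x).\tag{4.1}$$

This is problem (4.1) of [5], with its single-valued terms collected in $F$. The resolvent technique takes a range condition on $M$ as a hypothesis. We first show that the a priori estimates of Section 3 always allow this condition to be achieved by extending $M$ within the same space.

**THEOREM 4.1.**

(1) *Every completely $K$-stable mapping has a completely $K$-stable extension for which all systems (3.4) are solvable.*

(2) *Every linear mapping $M$ satisfying (3.5) has a linear extension $\widetilde M$ such that $(I+\rho\widetilde M)^{-1}\in\mathcal L(\mathcal H)$ has norm at most $K$ for all $\rho>0$. If $D(M)$ is dense, then $\widetilde M$ is single-valued.*

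(3) *Every densely defined operator $M$ in a complex Hilbert space satisfying (3.13), with $0<\psi\le\pi/2$, extends to an operator $\widetilde M$ such that $(I+z\widetilde M)^{-1}\in\mathcal L(\mathcal H)$ has norm at most $K'$ for all $z\in\Sigma_\psi\setminus\{0\}$. If $\psi=\pi/2$, then $-\widetilde M$ generates a bounded analytic semigroup.*

PROOF. In each case we extend $BM$ to a mapping $N$ and put $\widetilde M=B^{-1}N$.

For (1), take $B$ from Theorem 3.1 and any maximal monotone extension $N$. Then apply Theorem 3.1 to $\widetilde M$.

For (2), take $B$ from Theorem 3.2. By monotonicity, the rule $x+w\mapsto x-w$, for $(x,w)\in BM$, defines a linear contraction on a subspace of $\mathcal H$. Extend it to a linear contraction $T$ on $\mathcal H$, and put

$$N=\{(y+Ty,\ y-Ty):y\in\mathcal H\}.$$

This mapping is linear and monotone, it contains $BM$, and $I+N$ is onto. Theorem 3.1 gives the assertion on the resolvents. If $(0,w)\in N$, linearity and monotonicity force $w\perp D(N)$. So $w=0$ when $D(M)$ is dense.

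For (3), take $B$ from Theorem 3.4, and take $N$ from Lemma 2.1(ii) with $\theta=\pi/2-\psi$. Then $zN$ is $m$-accretive for each $z\in\Sigma_\psi\setminus\{0\}$. Apply Theorem 3.2 to $z\widetilde M$. ∎

**REMARK 4.1.** For $K=1$, parts (1) and (2) are the extension theorems of Minty [6] and Phillips [8]. Part (3) replaces the numerical range hypothesis of the Friedrichs extension by an a priori estimate with an arbitrary constant. Our proof gives no explicit value of $K'$. Extensions to larger spaces of operators satisfying lower bounds were studied by Batty and Geyer [27].

Orthogonal Galerkin projection does not preserve resolvent bounds. For example, if $\mathbb K=\mathbb R$, $M$ is linear and $\langle Mv,v\rangle<0$, then the compression of $I+\rho M$ to the span of $v$ vanishes for some $\rho>0$. A linear kernel supplies test spaces that avoid this.

Fix $B\in\mathfrak B_K$. For a closed subspace $V$ with orthogonal projection $P_V$, put

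$$B_V=P_VB|_V,\qquad Q_V=B_V^{-1}P_VB.$$

Since $\|I_V-B_V\|\le\kappa<1$, the operator $Q_V$ is a well-defined projection onto $V$.

**ALGORITHM 4.1.** *Let $M$ be single-valued on $D(M)$, and let $V_n\subset D(M)$ be finite-dimensional subspaces. Given errors $e_n\in\mathcal H$, find $x_n\in V_n$ such that*

$$\langle F(x_n)+\lambda M(x_n)-a-e_n,\ B^*v\rangle=0,\qquad\forall v\in V_n.\tag{4.2}$$

**THEOREM 4.2.** *Let $M$ be single-valued and continuous on each $V_n$, and let $BM$ be maximal monotone, where $B\in\mathfrak B_K$. Let $F$ be $\delta$-Lipschitz continuous and $(s,\iota)$-relaxed cocoercive, that is,*

$$\operatorname{Re}\langle Fx-Fy,x-y\rangle\ge-s\|Fx-Fy\|^2+\iota\|x-y\|^2,\qquad\forall x,y\in\mathcal H,$$

*where $s\ge0$ and $\mu=\iota-s\delta^2-\kappa\delta>0$. Then*

(1) *problems (4.1) and (4.2) have unique solutions $x^*$ and $x_n$, and for every $y\in V_n$,*

$$\|x_n-x^*\|\le\Big(1+\frac{2\delta}\mu\Big)\|y-x^*\|+\frac2\mu\big(\lambda\|My-Mx^*\|+\|e_n\|\big);$$

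(2) *$\|Q_{V_n}\|\le K$, and the resolvents of $M_n=Q_{V_n}M|_{V_n}$ are defined on all of $V_n$ and are $K$-Lipschitz continuous;*

(3) *if $\mathbb K=\mathbb C$ and $BM$ is self-adjoint and nonnegative, then $\|(I+zM_n)^{-1}\|\le K$ whenever $\operatorname{Re}z\ge0$.*

PROOF. Since $\|I-B\|\le\kappa$, the Lipschitz continuous mapping $BF$ is $\mu$-strongly monotone. By Lemma 2.1(i), the inclusion $Ba\in BF(x)+\lambda BM(x)$ has a solution, and strong monotonicity makes it unique.

Write $V=V_n$. The mapping $P_VBM|_V$ is continuous and monotone, hence maximal monotone in $V$. The same argument in $V$ gives a unique $x_n$. For $y\in V$, monotonicity and (4.2) yield

$$\mu\|x_n-y\|^2\le\operatorname{Re}\langle B(a+e_n-Fy-\lambda My),\,x_n-y\rangle.$$

Substituting $a=Fx^*+\lambda Mx^*$ and using $\|B\|\le2$, we obtain (1).

If $x=Q_Vz$, then $\langle B(z-x),x\rangle=0$, so $\|x\|\le K\|z\|$ by Lemma 2.2. Finally, $B_VM_n=P_VBM|_V$. Theorems 3.1 and 3.3, applied in $V$, give the rest of (2) and (3). ∎

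**REMARK 4.2.** By Theorem 3.2, every sectorial operator satisfies the hypotheses on $M$ in Theorem 4.2 for a suitable $B$, which is independent of $F$, $\lambda$ and the subspaces. For such an operator, $x_n\to x^*$ whenever $e_n\to0$ and the spaces $V_n$ increase to a core of $M$. Our construction of $B$ uses compactness. For a matrix $M$, it can be found from the semidefinite constraints $\|I-B\|\le\kappa$ and $BM+M^*B^*\ge0$, which Theorem 3.2 shows to be feasible.
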